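\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\tK}{\tilde K}
\newcommand{\tV}{\tilde V}
\newcommand{\tc}{\tilde\chi}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}

\title{The first correction to the Parisi ground state energy\\ for spin glasses of large connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To test the expansion about mean-field theory at $T=0$, we study the ground state energy of Ising spin glasses on Erd\H os--R\'enyi and random regular graphs of connectivity $z$. The couplings are either symmetric and sub-Gaussian, or antiferromagnetic of constant strength. The replica symmetric and one-step approximations predict a correction of order $z^{-1/2}$ to the Sherrington--Kirkpatrick value. We prove that this term is absent. The energy equals the Parisi value, plus a term in $1/z$, plus $O(z^{-1-c})$ with $c>0$. The coefficient is a convergent integral over the zero temperature Parisi solution, and it is different for the two ensembles of graphs. The proof uses the recent theorem that this solution has full support. As a byproduct we obtain the maximum cut per vertex of both random graphs through order $z^{-1/2}$. In particular its expansion has no constant term.
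\end{abstract}

\section{Introduction}

The Parisi solution \cite{Par} of the Sherrington--Kirkpatrick (SK) model \cite{SK} describes a spin glass in which every spin has infinitely many neighbours. It is the starting point of any expansion towards systems of finite connectivity $z$. Such an expansion is of special interest at $T=0$, where it concerns the optimum of combinatorial problems such as Max-Cut.

The limit $T\to0$ is however singular. The order parameter develops a boundary layer, and overlaps close to one are governed by the scaling regime found by Pankov \cite{Pan}. Crisanti and De Dominicis \cite{CDD} studied the Hessian in this regime as a first step towards the expansion about mean-field theory, and left the corrections themselves open.

For random graphs the question goes back to De Dominicis and Goldschmidt \cite{DG}. In the replica symmetric and one-step approximations the $1/z$ term of the free energy diverges as $T\to0$, and at $T=0$ the expansion is in powers of $z^{-1/2}$. Parisi and Tria \cite{PTr} found a much weaker divergence with two steps. They conjectured that it disappears in the full solution, so that the $1/z$ term survives at $T=0$. Ground states were studied numerically in \cite{Boe}.

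Only the leading order has been established rigorously. Dembo, Montanari and Sen \cite{DMS} proved that the rescaled ground state energy tends to the Parisi value $P_*=0.763\ldots$, and El Alaoui, Montanari and Sellke \cite{EMS} approached this value by local algorithms. The comparison in \cite{DMS} passes through a positive temperature and leaves an error much larger than $z^{-1/2}$. It cannot decide between the two expansions. The M\'ezard--Parisi formula \cite{MPF} expresses the energy at fixed $z$ as an infinite-dimensional infimum, but does not supply its asymptotics.

In this work we prove that at $T=0$ the first correction is in $1/z$, and we determine its coefficient. The result holds on Erd\H os--R\'enyi and random regular graphs, for symmetric sub-Gaussian couplings and for the antiferromagnet. The divergence is removed by marginal stability. At overlap $1-\ell^2$ only a fraction $\ell^2$ of the spins is still undecided, and this scale contributes only $\ell/z$ to the correction.

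The upper bound on the optimum comes from the interpolation of Franz and Leone \cite{FL,PT,LO}. The lower bound comes from a martingale in the space of magnetizations, an idea taken from the algorithms of \cite{Sub,Mon,EMS,JSS}. Both are evaluated with one potential, an expansion in the couplings in the manner of Plefka \cite{Ple}, carried out at every level of the Parisi hierarchy. The main point is that the two evaluations leave the same residual.

The paper is organized as follows. Section \ref{sec:model} defines the model and states the Theorem. Section \ref{sec:bond} describes the Parisi solution near overlap one and treats the simplest case, a single bond. Section \ref{sec:av} deals with averages over the neighbours of a site. The two bounds are proved in Sections \ref{sec:up} and \ref{sec:low}, and Section \ref{sec:end} contains the conclusions. The Appendices give the scaling estimates, the comparison of the two ensembles, and two constructions on graphs.

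\section{Model, Parisi solution and the $1/z$ coefficient}
\label{sec:model}

The graph has $N$ vertices. It is either the Erd\H os--R\'enyi graph $G(N,z/N)$ or a uniform random $z$-regular graph. Its edges carry couplings $K_{ij}=J_{ij}/\sqrt z$, where the $J_{ij}$ are independent copies of a variable $J$ with
\[
\E J^2=1,\qquad \E J^4=\kappa .
\]
We assume that $J$ is symmetric and sub-Gaussian, or that $J\equiv-1$. Up to its sign, the ground state energy per spin is
\begin{equation}
e_N(z)=\frac1N\,\E\max_{\sigma\in\{\pm1\}^N}\sum_{(ij)}K_{ij}\sigma_i\sigma_j .
\end{equation}

For the SK model the corresponding limit is \cite{AC}
\begin{equation}\label{eq:parisi}
P_*=\min_\gamma\Bigl\{\Phi(0,0)-\tfrac12\int_0^1t\gamma(t)\,dt\Bigr\},\qquad
\Phi_t+\tfrac12\bigl(\Phi_{xx}+\gamma\Phi_x^2\bigr)=0,\quad\Phi(1,x)=|x| .
\end{equation}
The minimum is over nonnegative, nondecreasing, integrable $\gamma$ on $[0,1)$. The variable $t$ is the overlap and $x$ is the frozen field. From now on $\gamma$ is the minimizer, and
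\[
m=\Phi_x,\qquad\chi=\Phi_{xx},\qquad dX=\gamma\,m(t,X)\,dt+dW,\quad X_0=0 .
\]
We write $\mu_t$ for the law of $X_t$ and $P_{t,s}$ for the transition operator from $t$ to $s$.

We use three facts from the preprint of H.-B.~Chen \cite{Chen}, which builds on Lopatto's work \cite{Lop}. Full support is also proved in \cite{FS}.
\begin{itemize}
\item[(P1)] $\gamma$ is continuous and strictly increasing, and $\E\,m(t,X_t)^2=t$ on $[0,1)$ \cite[Theorem 1.3, Proposition 3.2]{Chen}.
\item[(P2)] $\Phi$ is even in $x$. Its $x$-derivatives are continuous and bounded on $[0,t]\times\mathbb R$ for each $t<1$. The map $x\mapsto m$ is a bijection onto $(-1,1)$, and $\chi$ is positive and nonincreasing in $|x|$ \cite[Lemmas 3.1, 3.3, 3.4]{Chen}.
\item[(P3)] For $0<t<1$, $\mu_t$ has a positive density $p$, and $p\,e^{-\gamma\Phi}$ is even and log-concave in $x$ \cite[Proposition 3.7]{Chen}.
\end{itemize}
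Since $dm(t,X_t)=\chi\,dW$, (P1) gives the condition of marginal stability,
\begin{equation}\label{eq:marg}
\E\,\chi(t,X_t)^2=1 .
\end{equation}

\subsection{The coefficient}

By (P2) a spin can be described by its field $x_a$ or by its magnetization $m_a=m(t,x_a)$, and we use both. We write $\chi_a=\chi(t,x_a)$ and $\partial_a=\partial/\partial m_a=\chi_a^{-1}\partial_{x_a}$. The derivative $\partial_t$ is taken at fixed magnetizations. Independent copies of $X$ have the generator
\[
\cL=\partial_t+\tfrac12\sum_a\chi_a^2\partial_a^2 .
\]
For a function $f$ of $t$ and $n$ spins let $\cR f(t)=\int_t^1P_{t,s}^{\otimes n}f(s)\,ds$, so that $\cL\cR f=-f$. Subscripts on $b$ and $Q$ below list their arguments. With $S=\chi_1\chi_2(\chi_1+\chi_2)$ define
\begin{align}
w_2&=\tfrac12\cR S,\qquad w_3=\cR\bigl[S\,\partial_1\partial_2w_2\bigr],\qquad
b_{12}=\chi_1\chi_2+\chi_1\partial_1^2w_2,\label{eq:w2}\\
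Q_{012}&=\tfrac14\chi_0\bigl(2b_{01}b_{02}+b_{01}\chi_2^2+b_{02}\chi_1^2\bigr),\qquad\theta=\cR Q,\label{eq:Q}\\
w_4&=\cR\Bigl[S\Bigl(\partial_1\partial_2w_3+\tfrac12(\partial_1\partial_2w_2)^2-\tfrac12\chi_1\chi_2\Bigr)+Q_{122}+Q_{211}\Bigr].\label{eq:w4}
\end{align}
The function $w_3$ is odd in each spin, and the others are even in each spin. Writing $f(0)$ for the value at $t=0$ and zero fields, we set
\begin{equation}\label{eq:AB}
A=\tfrac12w_4(0),\qquad B=-\theta(0).
\end{equation}
These two numbers depend only on the Parisi solution.

\begin{theorem}
The integrals \eqref{eq:w2}--\eqref{eq:w4} converge absolutely, and $0<B\le P_*/8$. There is $c>0$ such that, for every $J$ as above and all large $z$,
\[
\limsup_{N\to\infty}\Bigl|e_N(z)-P_*-\frac{e_1}{z}\Bigr|\le z^{-1-c},\qquad
e_1=\begin{cases}\kappa A&\text{on the Erd\H os--R\'enyi graph,}\\ \kappa A+B&\text{on the regular graph.}\end{cases}
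\]
\end{theorem}

For $J\equiv-1$ the Theorem gives, with $N\to\infty$ first,
\begin{equation}\label{eq:cut}
\frac{\E\,\mathrm{MaxCut}}N=\frac z4+\frac{P_*}2\sqrt z+\frac{e_1}{2\sqrt z}+O(z^{-1/2-c}),
\end{equation}
where $e_1=A$ or $A+B$.

The two ensembles are treated together. Let a site have $D$ neighbours, with $D$ Poisson of mean $z$ or $D=z$, and let $d=\sum_{k\le D}K_k^2$. Then $\E d=1$ and $\E\sum_kK_k^4=\kappa/z$, and in both cases
\begin{equation}\label{eq:e1}
\frac{e_1}z=\E\Bigl[A\sum_kK_k^4+B\Bigl(\sum_kK_k^4-(d-1)^2\Bigr)\Bigr].
\end{equation}

\section{Near overlap one: scaling and the single bond}
\label{sec:bond}

\subsection{Scaling bounds}

Put $\ell=\ell_t=\sqrt{1-t}$, $y=x/\ell$, $\Delta(t)=\int_t^1\gamma$ and $G_\lambda(y)=\exp[-\frac12(|y|-\lambda)_+^2]$. We do not need Pankov's scaling functions, but only the following bounds. They are proved in Appendix \ref{app:scal}.

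\begin{lemma}\label{lem:scal}
\begin{itemize}
\item[(a)] $\E\chi(t,X_t)=\Delta\le2\ell$, $\gamma\le2/\ell$ and $\chi\ge\gamma(1-m^2)$. For $t$ near $1$, $\gamma\ge c/\ell$.
\item[(b)] Both $\ell\chi$ and $1-m^2$ lie between $c\,e^{-y^2/2-C|y|}$ and $CG_3(y)$. Moreover $|\partial_x^j\chi|\le C_j\ell^{-1-j}G_3(y)$.
\item[(c)] Let $t\le s<1$ and $\lambda\ge0$. If $|\partial_x^if|\le\ell_s^{-i}G_\lambda(x/\ell_s)$ for $i\le j+1$, then
\[
|\partial_x^jP_{t,s}f|\le C_je^{3\lambda}\,(\ell_s/\ell_t)^2\,\ell_t^{-j}\,G_{\lambda+2}(x/\ell_t).
\]
\end{itemize}
\end{lemma}

Say that a function of $t$ and $n$ spins has \emph{order} $k$ if its $x$-derivatives of each degree $j\ge0$ are continuous and bounded by $C_j\ell^{k-j}\exp(C_j\sum_a|y_a|)$. It is \emph{localized} in spin $a$ if this remains true after division by $\ell\chi_a$. Lemma \ref{lem:scal} gives three rules for a function $f$ of order $k$ localized in all its spins.
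\begin{itemize}
\item $\partial_af$ has order $k$ and $\chi_a\partial_a^2f$ has order $k-1$. Both remain localized in the other spins.
\item Integrating one spin against $\mu_t$ raises the order by $2$. For a function of two spins, a bar denotes this integration over the second.
\item $\cR f$ is localized of order $k+2$ if $\int^1\ell_s^{k+2n}ds<\infty$, that is if $k>-2n-2$.
\end{itemize}
The sources of $w_2,w_3,w_4$ are thus localized of orders $-3,-4,-5$, all above the threshold $-6$. Hence $w_n$ is localized of order $1-n$. Likewise $b$ has order $-2$, and $Q$ and $\theta$ are localized of orders $-5$ and $-3$. In particular $A$ and $B$ are finite.

We also need two functions of a single spin. The first is $\Lambda(t,m)=\Phi(t,x)-xm$. It tends uniformly to zero as $t\to1$ and satisfies
\begin{equation}\label{eq:Lam}
\partial_m^2\Lambda=-1/\chi,\qquad\partial_t\Lambda=-\tfrac12(\chi+\gamma m^2),\qquad\Lambda=\cR\bigl(\chi+\tfrac12\gamma m^2\bigr).
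\end{equation}
At $t=0$ this gives $P_*=\int_0^1\Delta=w_2(0)$. The second is $\psi=\Lambda-\frac12\Delta m^2-\bar w_2$. Since $\cL\bar w_2=-\frac12(\chi+\Delta\chi^2)$ by \eqref{eq:marg},
\begin{equation}\label{eq:psi}
\cL\psi=-\tfrac12\chi,\qquad\chi\partial_m^2\psi=-1-\bar b,\qquad\psi(0)=\tfrac12P_* .
\end{equation}
Thus $\psi=\frac12\cR\chi$ is localized of order $1$.

\subsection{Conventions for large $z$}

A quantity is \emph{negligible} if it is $O(z^{-p})$ for every $p$. We write $Y\prec Z$, or $Y=\Op(Z)$, if $|Y|\le z^{o(1)}Z$ up to a negligible term, uniformly in the suppressed variables and in $N$. For random quantities the bound may fail with negligible probability. Quantities whose expectations we take have second moments bounded by a power of $z$, so such events can be discarded.

Fix a small $\delta>0$. Define $t_*$ and the small parameter $\eps=\eps(t)$ by
\begin{equation}
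\ell_*=\ell_{t_*}=z^{-1/2+2\delta},\qquad\eps=z^{-1/2+\delta}/\ell .
\end{equation}
All estimates are for $t\le t_*$, where $\eps\le z^{-\delta}$.

Let $L=(\log z)^{2/3}$, so that $e^{CL}\prec1$ while $e^{-cL^2}$ is negligible. A \emph{window} is an interval $|y|\le aL$ with $a$ a constant. Fix a smooth even $\zeta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

From here to the end of Section \ref{sec:low} we multiply $w_2,w_3,w_4,\theta$ by $\prod_a\zeta(y_a/L)$, and we form $b,Q,\psi$ from the truncated $w_2$. The equations for $\cL w_n$, $\cL\theta$, $\cL\psi$ change by negligible terms. The last two relations in \eqref{eq:psi} remain exact. All factors $e^{C|y_a|}$ in the bounds become $\Op(1)$.

\subsection{A single bond}

For $|K|\le L/\sqrt z$ let
\[
w^K=K^2w_2+K^3w_3+K^4w_4,\qquad\tK=K+\partial_1\partial_2w^K,\qquad\alpha_{12}=\chi_1\partial_1^2w^K .
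\]
Then $\tK=K(1+\Op(\eps))$ and $\alpha_{12}\prec\chi_2/(z\ell)\prec\eps^2$. Let $\simeq$ denote equality up to $\Op(\eps^3\chi_1\chi_2/z\ell)$. The definitions \eqref{eq:w2}--\eqref{eq:w4} give
\begin{align}
-\cL w^K&\simeq\tfrac12\tK^2S-\tfrac12K^4\chi_1\chi_2S+K^4(Q_{122}+Q_{211}),\label{eq:Lw}\\
K^4Q_{122}&\simeq\tfrac12\chi_1\alpha_{12}^2+\tfrac12K^2\chi_1\chi_2(2\chi_1+\chi_2)\alpha_{12}+\tfrac12K^4\chi_1\chi_2S .\label{eq:Qid}
\end{align}

Let $f$ be a function on $\mathbb R^n$ that is $1$-Lipschitz in each variable. The Parisi equation in $n$ variables with final datum $f$ has, at the origin, the control representation (see \cite{AC})
\begin{equation}
\cV[f]=\sup_u\E\Bigl[f\Bigl(W(1)+\int_0^1\gamma u\,dt\Bigr)-\tfrac12\int_0^1\gamma|u|^2dt\Bigr].
\end{equation}
Here $W$ is an $n$-dimensional Brownian motion and $u$ is progressively measurable with values in $[-1,1]^n$. For a martingale $M$ with values in this cube, put
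\begin{equation}\label{eq:I}
I(t)=\sum_{k=1}^n\Bigl(\langle M_k,W_k\rangle_t+\tfrac12\int_0^t\gamma M_k^2\,ds\Bigr).
\end{equation}

\begin{lemma}\label{lem:bond}
Let $f_{\rm bond}(x_1,x_2)=\max_{\sigma_1,\sigma_2}(x_1\sigma_1+x_2\sigma_2+K\sigma_1\sigma_2)$ with $|K|\le L/\sqrt z$. Then
\[
\cV[f_{\rm bond}]\ge2\Phi(0,0)+P_*K^2+2AK^4-\Op(\ell_*^3/z).
\]
\end{lemma}

\begin{proof}
Choosing $u=M$ gives $\cV[f_{\rm bond}]\ge\E[I(1)+KM_1(1)M_2(1)]$. After $t_*$ let $dM_a=\chi_a\,dW_a$. By \eqref{eq:Lam} the lower bound equals
\[
\E\bigl[I(t_*)+(\cU-w^K)(t_*,M)\bigr],\qquad\cU=\Lambda(t,m_1)+\Lambda(t,m_2)+Km_1m_2+w^K .
\]
Let $H$ be minus the Hessian of $\cU$. Put $\tc_1=\chi_1/(1-\alpha_{12})$ and $\tc_2=\chi_2/(1-\alpha_{21})$. Expanding and using \eqref{eq:Lw} and \eqref{eq:Qid},
\[
\tfrac12\tr H^{-1}=\frac{\tc_1+\tc_2}{2(1-\tK^2\tc_1\tc_2)}
\simeq\tfrac12\chi_1(1+\alpha_{12})+\tfrac12\chi_2(1+\alpha_{21})-\cL w^K
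=\tfrac12(\chi_1+\chi_2)-\partial_tw^K .
\]
Hence the drift of $I+\cU$ is $\simeq0$ if $dM=H^{-1}dW$ before $t_*$.

We use this equation with $M(0)=0$, after multiplying $H^{-1}-\diag(\chi_a)$ by $\prod_a\zeta(y_a/2L)$. The truncation changes the drift negligibly. The fields then solve an equation with bounded smooth coefficients, which satisfies the hypotheses of Lemma \ref{lem:av}(a) below. So both lie in a window with probability $\prec\ell^4$. The expected total drift is $\prec z^{-1}\int_0^{t_*}\eps^3\ell\,dt\prec\ell_*^3/z$, and $\E|w^K(t_*)|\prec\ell_*^3/z$. The remaining term is $\cU(0)=2\Phi(0,0)+P_*K^2+2AK^4$.
\end{proof}

\section{Neighbourhood Averages}
\label{sec:av}

In both bounds the neighbours of a site are small perturbations of independent copies of $X$. We first show that averages over them are accurate to relative order $\eps$, although only a fraction $\ell^2$ of them contributes.

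A \emph{test function} at time $t$ is supported in a window and satisfies $|\partial_x^jf|\le\ell^{-j}$ for $j\le j_0$, where $j_0$ is a large absolute constant. For a signed measure $\nu$ put
\[
\|\nu\|=\ell^{-2}\sup_f|\nu(f)| .
\]
Bounds on this norm are meant for every fixed window.

Our estimates for a fixed $f$ are linear in a bounded number of its derivatives, and they pass to the norm in the following way. Expand $f$ in a Fourier series on a larger window and multiply by a cutoff. The $n$th coefficient is $\prec(1+|n|)^{-j_0}$. Bounds in expectation can then be summed over $n$. For bounds in probability, take a union bound over $|n|\le z^{10}$ and estimate the other modes trivially. We call this \emph{summing over modes}.

\begin{lemma}\label{lem:av}
Let $X_1,\dots,X_D$, with $D\le2z$, start at $0$ and satisfy
\[
dX_k=\bigl(\gamma m(t,X_k)+e_k\bigr)dt+dY_k,\qquad d\langle Y_k,Y_l\rangle=\rho_{kl}\,dt,
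\]
where the $Y_k$ are continuous martingales. Suppose that $\ell|e_k|+|\rho_{kl}-\delta_{kl}|\prec\eps$ surely.
\begin{itemize}
\item[(a)] For $n=1,2$, the probability that $X_1(t),\dots,X_n(t)$ all lie in a window is $\prec\ell^{2n}$.
\item[(b)] Suppose also that $\rho_{kl}\prec1/(z\ell^2)$ surely for $k\ne l$. Let $c_k\prec1/z$ be deterministic and $\nu_t=\sum_kc_k(\delta_{X_k(t)}-\mu_t)$. Then $\|\nu_t\|\prec\eps$ simultaneously for all $t\le t_*$. For each $t$, the martingale part
\[
\mathcal N_t(f)=\sum_kc_k\int_0^t\partial_xP_{s,t}f(X_k)\,dY_k
\]
satisfies $\|\mathcal N_t\|\prec z^{-\delta}\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f$ be a test function at time $t$ and $F_s=P_{s,t}f$. By Lemma \ref{lem:scal}(c), $\partial_x^jF_s\prec(\ell_t/\ell_s)^2\ell_s^{-j}$, and these derivatives are negligible outside a larger window. Note that $\int_0^t\eps(s)\ell_s^{-2}ds\le2\eps(t)$.

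(a) Suppose that for some $a\ge0$ the probability is $\prec z^a\ell^{2n}$ for all times and windows. This is true for $a=n$. It\^o's formula for $\prod_{k\le n}F_s(X_k)$ gives
\[
\E\prod_{k\le n}f(X_k(t))\prec\ell_t^{2n}\bigl(1+z^a\eps(t)\bigr).
\]
So $a$ can be replaced by $(a-\delta)_+$. Finitely many iterations give $a=0$.

(b) Let $n_s$ be $1/z$ times the number of $X_k(s)$ in a window. Suppose that $n_s\prec z^a\ell_s^2$ for all windows, which is true for $a=1$. By It\^o's formula,
\[
\nu_t(f)-\mathcal N_t(f)\prec\int_0^t\eps(s)\frac{\ell_t^2}{\ell_s^4}\,n_s\,ds\prec z^a\eps(t)\ell_t^2 .
\]
The quadratic variation of the stochastic integral is
\[
\prec\int_0^t\frac{\ell_t^4}{\ell_s^6}\Bigl(\frac{n_s}z+\frac{n_s^2}{z\ell_s^2}\Bigr)ds\prec z^{2a}\,\frac{\ell_t^2}{z}.
\]
The exponential martingale inequality gives $\mathcal N_t(f)\prec z^{a-\delta}\eps\ell_t^2$. With $c_k=1/z$ these bounds replace $a$ by $(a-\delta)_+$, so we may take $a=0$. Now sum over modes. For uniformity in $t$ use a grid of mesh $z^{-10}$, between whose points the paths move by $\Op(z^{-5})$.
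\end{proof}

Consider a \emph{star}: a central spin $0$ coupled to spins $k=1,\dots,D$ by $K_k$. Call it \emph{typical} if $D\le2z$, all $|K_k|\le L/\sqrt z$, and $|d-1|\le L/\sqrt z$. By Bernstein's inequality a random star fails to be typical with negligible probability. Put
\[
\Xi=\sum_kK_k^2\delta_{x_k}-\mu_t,\qquad\Xi'=\sqrt z\sum_kK_k^3(\delta_{x_k}-\mu_t),\qquad\omega_k=\frac{\bm1\{|y_k|\le3L\}}{z\ell^2}\le\eps^2 .
\]
The fields are \emph{good} if
\begin{equation}\label{eq:good}
\|\Xi\|+\|\Xi'\|\prec\eps,\qquad\sum_k\omega_k\prec1 ,
\end{equation}
with the factors $z^{o(1)}$ supplied by Lemma \ref{lem:av}(b). The two fluctuations that matter are
\[
g=\sum_kK_k^2b_{0k}-\bar b(x_0),\qquad v=\sum_kK_k^2\chi_k^2-1 .
\]
For good fields both are $\prec\eps$, uniformly in $x_0$. Since $\mu_t$ is even, the bound on $\Xi'$ gains a factor $\eps$ in any sum of $K_k^3$ times a localized odd function of $x_k$. All terms in $K_k^3$ below are of this kind. In particular
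\begin{equation}\label{eq:gv}
\sum_k\bigl(\alpha_{0k}+\tK_k^2\chi_0\chi_k\bigr)-\bar b(x_0)=g+\Op(\eps^2),\qquad
\sum_k\tK_k^2\chi_k^2=1+v+\Op(\eps^2).
\end{equation}

The residual common to the two bounds will be
\begin{equation}\label{eq:res}
\cQ=\tfrac12\chi_0\,g(g+v)-\sum_kK_k^4Q_{0kk}=Q(x_0,\Xi,\Xi)-\sum_kK_k^4Q_{0kk},
\end{equation}
where a measure in place of an argument means integration. It is removed by
\begin{equation}
\Theta=\theta(x_0,\Xi,\Xi)-\sum_kK_k^4\theta(x_0,x_k,x_k),\qquad\Theta(0)=B\Bigl(\sum_kK_k^4-(d-1)^2\Bigr).
\end{equation}
After the subtraction no spin occurs twice in any term of $\Theta$. Therefore $\cL\Theta=-\cQ$ up to a negligible error. The part of $\Theta$ that depends on $x_k$ is $2K_k^2\,\theta(x_0,x_k,\Xi-K_k^2\delta_{x_k})$. For good fields and $k\ne l$ it follows that $\Theta\prec\ell^2\chi_0\eps^2$ and
\begin{equation}\label{eq:Th}
\chi_0\partial_0^2\Theta\prec\eps^2,\quad
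\chi_k\partial_k^2\Theta\prec\ell\chi_0\eps\omega_k,\quad
\partial_0\partial_k\Theta\prec\ell\eps\omega_k,\quad
\partial_k\partial_l\Theta\prec\ell^2\chi_0\omega_k\omega_l .
\end{equation}

\begin{lemma}\label{lem:star}
Let the fields be good and $r_k\prec\eps$. Let $\rho$ be a symmetric matrix with
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho_{00}&=1+\Op(\eps),&\rho_{0k}&=K_k(\chi_0+\chi_k)+\Op(\eps^2),\\
\rho_{kk}&=1+2r_k+\Op(\eps^2),\quad&\rho_{kl}&=K_kK_l\chi_0(\chi_0+\chi_k+\chi_l)+\Op(\eps^3).
\end{aligned}
\end{equation}
Put $\Xi^r=\sum_kK_k^2r_k\delta_{x_k}$. Then
\[
\partial_t\Theta+\tfrac12\sum_{a,a'=0}^D\rho_{aa'}\chi_a\chi_{a'}\partial_a\partial_{a'}\Theta=-\cQ+\Op\bigl(\chi_0\eps^3+\chi_0\eps\|\Xi^r\|\bigr).
\]
\end{lemma}

\begin{proof}
Subtract $\cL\Theta$. By \eqref{eq:Th}, each error term in \eqref{eq:rho} contributes $\Op(\chi_0\eps^3)$. In the remaining terms $\Xi-K_k^2\delta_{x_k}$ can be replaced by $\Xi$ at the same cost. The terms in $r_k$ are then an integral against $\Xi^r$, of size $\chi_0\eps\|\Xi^r\|$. The explicit parts of $\rho_{0k}$ and $\rho_{kl}$ give sums whose absolute values add up to $\Op(\chi_0\eps^2)$. Each summand is $K_k^3$ times an odd function of $x_k$, because $\theta$ is even and is differentiated once in $x_k$. The sum over $k$ therefore gains a factor $\eps$. The omitted terms $k=l$ amount to $\Op(\chi_0\eps^4)$.
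\end{proof}

\section{Upper Bound}
\label{sec:up}

\subsection{The interpolation bound}

We use the following theorem, due to \cite{FL,PT} for Poisson degrees and to \cite{FLT,LO} for prescribed degrees. Let $0<u_1<\dots<u_r<1$, and let a cavity field $h$ be generated by $r$ successive random steps. For a function $F$ of independent copies $h_k$, let $\mathcal TF$ be obtained by applying $F\mapsto u_l^{-1}\log\E_le^{u_lF}$ for $l=r,\dots,1$, where $\E_l$ averages the $l$th step. If $\E(-\tanh\beta K)^n\ge0$ for all $n$, then the partition function at inverse temperature $\beta$ obeys
\[
\limsup_{N\to\infty}\frac1N\E\log Z\le\E\,\mathcal T\log\sum_{\sigma_0}\prod_{k\le D}\langle e^{\beta K_k\sigma_0\sigma_k}\rangle-\frac z2\,\E\,\mathcal T\log\langle e^{\beta K\sigma_1\sigma_2}\rangle .
\]
The brackets average independent spins of means $\tanh\beta h_k$. Our couplings satisfy the hypothesis. The bound passes from random multigraphs to simple graphs by the usual concentration argument \cite{DMS}.

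Approximate $\gamma$ in $L^1$ by an increasing step function with values $\gamma_l>0$, and take $u_l=\gamma_l/\beta$. Let the steps of $h$ be the Brownian increments over the corresponding intervals. Reweight the $l$th increment by $e^{u_l(\varphi_l-\varphi_{l-1})}$, where $\varphi_r=\log2\cosh\beta h$ and the $\varphi_l$ are its successive transforms under the Gaussian law. Then $\mathcal TF$ equals the Gaussian transform of $F+\sum_k(\varphi_r(h_k)-\varphi_0)$. The constants $\varphi_0$ cancel because $\E D=z$.

Divide by $\beta$, let $\beta\to\infty$, and then refine the steps. The functional $\cV$ is Lipschitz in $\gamma\in L^1$, with a constant proportional to the number of variables. We obtain
\begin{equation}\label{eq:FL}
\limsup_{N\to\infty}e_N(z)\le\E\cV[f_{\rm site}]-\frac z2\E\cV[f_{\rm bond}],\qquad
f_{\rm site}(\xi)=\max_{\sigma=\pm1}\sum_{k\le D}|\xi_k+K_k\sigma| .
\end{equation}

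\subsection{The site term}

\begin{lemma}\label{lem:site}
For a typical star,
\[
\cV[f_{\rm site}]\le D\Phi(0,0)+\bigl(d+\tfrac12\bigr)P_*+2A\sum_kK_k^4+\Theta(0)+\Op(z^{-3/2+9\delta}).
\]
\end{lemma}

\begin{proof}
The explicit terms are the initial value of $\cU+\Theta$, where
\[
\cU=\psi(t,m_0)+\sum_k\bigl[\Lambda(t,m_k)+K_km_0m_k+w^{K_k}(t,m_0,m_k)\bigr].
\]

\emph{Step 1: reduction to magnetizations.}
Let $\gamma_*=\gamma(t_*)$ and $U^\sigma=\sum_k\Phi(t,\xi_k+K_k\sigma)$. For $t\ge t_*$ put $V=\gamma_*^{-1}\log\sum_\sigma e^{\gamma_*U^\sigma}$. With the weights $\pi_\sigma\propto e^{\gamma_*U^\sigma}$,
\[
V_t+\tfrac12\sum_k\bigl(V_{\xi_k\xi_k}+\gamma V_{\xi_k}^2\bigr)=\tfrac12(\gamma_*-\gamma)\sum_k\operatorname{Var}_\pi(U^\sigma_{\xi_k})\le0 .
\]
Extend $V$ to $t<t_*$ by requiring the left side to vanish. Since $V(1,\cdot)\ge f_{\rm site}$, It\^o's formula gives $\cV[f_{\rm site}]\le V(0,0)$.

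Let $d\xi_k=\gamma M_k\,dt+dW_k$ with $\xi(0)=0$ and $M_k=V_{\xi_k}(t,\xi)$. Let $M_0(t)$ be the conditional expectation at time $t$ of $(\pi_+-\pi_-)(t_*)$. These are martingales on $[0,t_*]$, start at zero, and stay in $(-1,1)$. With $I$ as in \eqref{eq:I},
\begin{equation}\label{eq:V0}
V(0,0)=\E\Bigl[I+V-\sum_kM_k\xi_k\Bigr]_{t=t_*}.
\end{equation}

At $t_*$ we have
\[
m(t,\xi_k-|K_k|)\le V_{\xi_k}\le m(t,\xi_k+|K_k|).
\]
The two differences solve linear homogeneous parabolic equations with bounded coefficients, so the inequalities hold for all $t\le t_*$. The processes $\xi_k$ therefore satisfy Lemma \ref{lem:av}(b). The fields $x_k$ that correspond to $M_k$ obey $|x_k-\xi_k|\le|K_k|$. Thus they are good up to time $t_*$, except with negligible probability. We stop the process when they cease to be good.

Next we evaluate \eqref{eq:V0} at $t_*$, where $V=\sum_\sigma\pi_\sigma U^\sigma+\mathrm{Ent}(\pi)/\gamma_*$. The entropy term is $\prec\ell_*(1-M_0^2)$ by Lemma \ref{lem:scal}(a). Convexity of $\Phi$ gives, for $x=\xi_k+K_k\sigma$,
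\[
0\le\Phi(t_*,x)-\Lambda(t_*,M_k)-M_kx\le2|K_k|\,|m(t_*,x)-M_k| .
\]
The $\pi$-average of the right side is $\prec\ell_*\omega_k(1-M_0^2)$. The terms $\psi$, $\sum_kw^{K_k}$ and $\Theta$ are all $\prec\ell_*^2\chi_0\prec\ell_*(1-M_0^2)$. Hence
\begin{equation}\label{eq:term}
V(0,0)\le\E[I+\cU+\Theta]_{t_*}+\Op\bigl(\ell_*\E[1-M_0(t_*)^2]\bigr).
\end{equation}

\emph{Step 2: the residual of $\cU$.}
Write $dM=\Gamma\,dW$, with $\Gamma$ of size $(D+1)\times D$. For any positive definite $H$,
\begin{equation}\label{eq:sq}
\sum_{k\ge1}\Gamma_{kk}-\tfrac12\tr(\Gamma^TH\Gamma)\le\tfrac12\sum_{k\ge1}(H^{-1})_{kk}.
\end{equation}
Let $H$ be minus the Hessian of $\cU$, and put
\[
\tc_k=\frac{\chi_k}{1-\alpha_{k0}},\qquad\tV=\sum_k\tK_k^2\tc_k^2,\qquad
\tilde g=\sum_k\bigl(\alpha_{0k}+\tK_k^2\chi_0\tc_k\bigr)-\bar b(x_0).
\]
By \eqref{eq:gv}, $\tilde g=g+\Op(\eps^2)$ and $\tV=1+v+\Op(\eps^2)$. By \eqref{eq:psi}, the Schur complement of $H$ at the centre is $(1-\tilde g)/\chi_0$. So $H$ is positive definite and
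\begin{equation}\label{eq:Hinv}
H^{-1}=\diag(0,\tc_1,\dots,\tc_D)+\frac{\chi_0}{1-\tilde g}\,\bm p\bm p^T,\qquad\bm p=(1,\tK_1\tc_1,\dots,\tK_D\tc_D)^T .
\end{equation}
Using \eqref{eq:Lam} and \eqref{eq:psi} we find, up to a negligible term,
\begin{multline}\label{eq:upres}
\partial_t\cU+\tfrac12\sum_{k\ge1}\bigl[(H^{-1})_{kk}+\gamma m_k^2\bigr]
=\frac{\chi_0\,\tilde g(\tilde g+\tV-1)}{2(1-\tilde g)}\\
+\sum_k\Bigl[\cL w^{K_k}+\tfrac12\tc_k\alpha_{k0}^2+\tfrac12\tK_k^2\chi_0\tc_k(\chi_0+\tc_k)\Bigr].
\end{multline}
By \eqref{eq:Lw}, and by \eqref{eq:Qid} applied to $Q_{k00}$, the $k$th bracket is $\simeq-K_k^4Q_{0kk}$. Therefore \eqref{eq:upres} equals $\cQ+\Op(\chi_0\eps^3)$.

\emph{Step 3: removal of the residual.}
We have no a priori bound on $\E\chi_0$, so the error must be absorbed by the potential. Define $t_2$ by $\ell_2=\ell_{t_2}=z^\delta\ell_*$. For $t\le t_2$ let $\eta(t)=z^{-\delta/2}(\ell_2/\ell)^3$ and
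\[
\varphi(t,x_0)=\zeta(y_0/L)\Bigl[\int_t^{t_2}\eta(s)P_{t,s}\chi(s,\cdot)\,ds+\eta(t_2)\ell_2^2\,P_{t,t_2}\chi(t_2,\cdot)\Bigr](x_0).
\]
Put $\eta=\varphi=0$ for $t>t_2$. By Lemma \ref{lem:scal}, $\chi_0\partial_0^2\varphi\prec\eta$ and $\varphi(0)\prec\ell_2^3$. Also $\cL\varphi=-\eta\chi_0$ up to a negligible term.

Adding $\Theta+\varphi$ to $\cU$ changes $H$ into $H-E$, where $E$ is the Hessian of $\Theta+\varphi$. Let $Z$ consist of the columns $1,\dots,D$ of $H^{-1}$. Then
\begin{equation}\label{eq:pert}
\sum_{k\ge1}\bigl[(H-E)^{-1}-H^{-1}\bigr]_{kk}=\tr(EZZ^T)+\tr\bigl(Z^TE(H-E)^{-1}EZ\bigr).
\end{equation}
Let $\mathsf C=\diag(\sqrt{\chi_a})$. From \eqref{eq:Hinv} we have $\|\mathsf C^{-1}H^{-1}\mathsf C^{-1}\|_{\rm op}\prec1$ and $\|\mathsf C^{-1}Z\|_{\rm op}^2\prec1/\ell$, and row $0$ of $\mathsf C^{-1}Z$ has squared length $\prec\chi_0$. By \eqref{eq:Th}, the $00$ entry of $\mathsf CE\mathsf C$ is $\prec\eps^2+\eta$, and the squares of its other entries sum to $\Op(\ell\chi_0\eps^4)$. So $H-E$ is positive definite, and the last term of \eqref{eq:pert} is $\prec\chi_0(\eps^4+\eta^2)$.

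By \eqref{eq:Hinv}, the matrix $\rho_{aa'}=(ZZ^T)_{aa'}/\chi_a\chi_{a'}$ satisfies \eqref{eq:rho} with $r_k=0$. We now combine \eqref{eq:sq} for $H-E$ with Step 2 and Lemma \ref{lem:star}. For $t\ne t_2$ the drift of $I+\cU+\Theta+\varphi$ is at most
\begin{equation}
\chi_0\bigl[-\eta+\Op(\eps^3+\eps\eta+\eta^2)\bigr]
\end{equation}
plus a negligible term. Before $t_2$ the bracket is negative, since $\eps^3=z^{-11\delta/2}\eta$ and $\eps,\eta\le z^{-\delta/2}$.

After $t_2$ we use $\ell\chi_0\prec1-M_0^2$ and the fact that $1-M_0^2$ is a supermartingale. Since $\int_{t_2}^{t_*}\eps^3\ell^{-1}dt\prec\ell_*$, the drift on $[t_2,t_*]$ and the error in \eqref{eq:term} contribute
\[
\prec\ell_*\E[1-M_0(t_2)^2]\prec z^{-\delta}\ell_2^2\,\E\chi_0(t_2).
\]
Up to a negligible term, this is smaller than the amount $\E\varphi(t_2)$ by which the potential drops at $t_2$. Hence $V(0,0)\le\cU(0)+\Theta(0)+\Op(\ell_2^3)$.
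\end{proof}

Insert Lemmas \ref{lem:bond} and \ref{lem:site} into \eqref{eq:FL}. Atypical stars and bonds contribute negligibly, and the terms in $\Phi(0,0)$ cancel. By \eqref{eq:e1},
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}e_N(z)\le P_*+\frac{e_1}z+\Op(z^{-3/2+9\delta}).
\end{equation}

\section{Lower Bound}
\label{sec:low}

We now fix the graph and the couplings, and construct a martingale $M$ in $[-1,1]^N$. The energy is multilinear, so its maximum over spin configurations is at least $\E\sum_{(ij)}K_{ij}M_iM_j$. We write $\av$ for the average over vertices. A subscript $i$ refers to the star centred at $i$.

Let $n_0=\lceil z^{10}\rceil$. Appendix \ref{app:graph} shows that, with probability tending to one as $N\to\infty$, we can delete edges at negligible cost per spin so that the following hold.
\begin{itemize}
\item[(G1)] All degrees are at most $2z$, all $|K_{ij}|\le L/\sqrt z$, and the girth exceeds $2n_0+5$.
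\item[(G2)] The fraction of vertices whose star, or the star of a neighbour, is atypical is negligible. The averages of $d_i$, $(d_i-1)^2$ and $\sum_jK_{ij}^4$ differ negligibly from their expectations for a random star.
\item[(G3)] Uniformly in $u\in[-1,1]^N$, we have $\av_i\bigl|\sum_jK_{ij}^2u_j-\av u\bigr|\prec z^{-1/2}$.
\end{itemize}

\subsection{The martingale}

The increments of $M$ are correlated by a weighted version of the Gaussian waves on trees \cite{CGHV,FM}. The next lemma is proved in Appendix \ref{app:graph}.

\begin{lemma}\label{lem:wave}
Assume (G1). Let real numbers $a_{ij}$ be given on directed edges, with $\sum_ja_{ij}^2\le1$ and $a_*=\max|a_{ij}|\le1/2$. There is a correlation matrix $\Omega$, continuous in the $a_{ij}$ and vanishing at distances larger than $2n_0$, such that for distinct neighbours $j,k$ of $i$
\begin{align*}
\Omega_{ij}&=a_{ij}(1-a_{ji}^2)^{1/2}+a_{ji}(1-a_{ij}^2)^{1/2}+O(1/n_0),\\
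\Omega_{jk}&=a_{ij}a_{ki}+a_{ik}a_{ji}+a_{ji}a_{ki}+O(a_*^4+1/n_0).
\end{align*}
\end{lemma}

Let $M_i=m(t,X_i)$ and $M(0)=0$, and prescribe
\begin{equation}\label{eq:sde}
\begin{gathered}
d\langle M_i,M_j\rangle=s_is_j\Omega_{ij}\,dt,\qquad s_i=\chi_i(1+r_i),\\
a_{ij}=\frac{\tK_{ij}s_j}{\max(\tV_i,\frac12)^{1/2}},\qquad\tV_i=\sum_j\tK_{ij}^2s_j^2 .
\end{gathered}
\end{equation}
The best choice of $r_i$ will turn out to be $g_i+v_i/2$. We use a version of it that is bounded and is switched off at small scales. Define $t_1$ by $\ell_{t_1}=z^{-3\delta}$. Let $\hat\mu=\av_j\delta_{X_j}$ and $\hat\Xi_i=\sum_jK_{ij}^2\delta_{X_j}-\hat\mu$, and put
\[
r_i^\circ=\zeta\Bigl(\frac{X_i}{L\ell}\Bigr)\int\zeta\Bigl(\frac x{2L\ell}\Bigr)\bigl[b(t,X_i,x)+\tfrac12\chi(t,x)^2\bigr]\,\hat\Xi_i(dx).
\]
For $t<t_1$ let $r_i$ be the point of $[-\eps,\eps]$ nearest to $r_i^\circ$. For $t\ge t_1$ let $r_i=0$.

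In terms of the fields, \eqref{eq:sde} has the form of Lemma \ref{lem:av}, with
\[
e_i=-\bigl(r_i+\tfrac12r_i^2\bigr)\frac{\partial_x\chi}{\chi}(t,X_i),\qquad\rho_{ij}=(1+r_i)(1+r_j)\Omega_{ij}.
\]
The coefficients are bounded and continuous on each of the two time intervals, so a weak solution exists up to $t_*$. We have $a_{ij}^2\prec1/(z\ell^2)$ surely, so Lemma \ref{lem:av} applies to the neighbours of every vertex. It gives $\E\chi_i\prec\ell$, and it shows that typical stars have good fields.

If $i$ and its neighbours have good stars, then $\tV=1+\Op(\eps)$ at all of them. Lemma \ref{lem:wave} then shows that $\rho$ satisfies \eqref{eq:rho} on the star of $i$. By (G2) the other vertices can be ignored in averages.

The next lemma shows that the corrections $r_i$ do not feed back on each other. Write $Y_i=O_*(z^{-p})$ if $\limsup_N\av_i\E|Y_i|\le z^{-p+C\delta}$ uniformly for $t<t_1$, with $C$ an absolute constant. This notation absorbs fixed powers of $1/\ell$.

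\begin{lemma}\label{lem:feed}
$\|\Xi_i^r\|=O_*(z^{-1})$ and $\chi_i(r_i-g_i-\frac12v_i)=O_*(z^{-1})$.
\end{lemma}

\begin{proof}
Degrees are bounded and $\Omega$ has finite range. So the martingale parts of the vertex averages below have variance $O(1/N)$ at fixed $z$, and they can be dropped.

Let $f$ be a test function at time $t$ and $F_s=P_{s,t}f$. The drift of $F_s(X_j)$ is
\[
u_j=\bigl(r_j+\tfrac12r_j^2\bigr)\chi_j^2\partial_j^2F_s\prec\eps\ell^{-2}.
\]
By (G3), the drift of $\hat\Xi_i(F_s)$ is $O_*(z^{-1})$. Hence
\[
\hat\Xi_i(f)=(d_i-1)\mu_t(f)+\mathcal N_{i,t}(f)+O_*(z^{-1}).
\]
For a typical star the first two terms have norm $\prec z^{-\delta}\eps$, by Lemma \ref{lem:av}(b). Sum over modes and use $r_i^\circ\prec\|\hat\Xi_i\|$. This gives
\begin{equation}\label{eq:rr}
|r_i-r_i^\circ|=(|r_i^\circ|-\eps)_+=O_*(z^{-1}).
\end{equation}

Now let $f$ be even, let $\tilde f$ be another test function, and put $\tilde F_s=P_{s,t}\tilde f$. Consider $\av_i\tilde F_s(X_i)\,\hat\Xi_i(F_s)$. Its initial value is negligible by (G2). Its drift has three parts. The drift of $\tilde F_s(X_i)$ is $\prec\eps\ell^{-2}$ and multiplies $\hat\Xi_i(F_s)$, which is $O_*(z^{-1/2})$ by (G3). The drift of $\hat\Xi_i(F_s)$ was bounded above. The covariation contains
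\[
\sum_jK_{ij}^2\rho_{ij}\,\partial_xF_s(X_j)=\sum_jK_{ij}^3(\chi_i+\chi_j)\,\partial_xF_s(X_j)+O_*(z^{-1})=O_*(z^{-1}),
\]
where we used that $\partial_xF_s$ is odd. So $\av_i\tilde f(X_i)\hat\Xi_i(f)=O_*(z^{-1})$.

The kernel that defines $r_i^\circ$ is even in $x$. Expanding it in cosine modes and using \eqref{eq:rr}, we obtain for every test function
\begin{equation}\label{eq:avr}
\av_i\,r_i\tilde f(X_i)=O_*(z^{-1}).
\end{equation}
Together with (G3), this proves the first claim after summing over modes.

Equation \eqref{eq:avr} also shows that the drift $\av u$ of $\hat\mu(F_s)$ is $O_*(z^{-1})$. Hence $\|\hat\mu-\mu_t\|=O_*(z^{-1})$. We may thus replace $\hat\Xi_i$ by $\Xi_i$ in $r_i^\circ$, and the second claim follows from \eqref{eq:rr}.
\end{proof}

\subsection{The energy}

We use the potential of Section \ref{sec:up} on the whole graph,
\[
\cU=\sum_i\psi(t,m_i)+\sum_{(ij)}\bigl[K_{ij}m_im_j+w^{K_{ij}}(t,m_i,m_j)\bigr].
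\]
By \eqref{eq:psi} and Lemma \ref{lem:wave}, its drift is, up to $O(Nz^{-5})$,
\begin{multline}\label{eq:drift}
\sum_i\Bigl\{s_i\sum_j\tK_{ij}s_ja_{ij}(1-a_{ji}^2)^{1/2}+\tfrac12\sum_j\cL w^{K_{ij}}-\tfrac12\chi_i\\
+\chi_i\bigl(r_i+\tfrac12r_i^2\bigr)\Bigl(\sum_j\alpha_{ij}-1-\bar b(X_i)\Bigr)\Bigr\}.
\end{multline}
We simplify it, allowing an error $\Op(\chi_i\eps^3+\chi_i\eps\|\Xi_i^r\|)$ at each vertex.

Since $\tV_i-1=v_i+2\Xi_i^r(\chi^2)+\Op(\eps^2)$, the first term in the braces is
\[
s_i\tV_i^{1/2}-\tfrac12\chi_i^3\sum_jK_{ij}^4\chi_j^2
=\tfrac12s_i(1+\tV_i)-\tfrac18\chi_iv_i^2-\tfrac12\chi_i^3\sum_jK_{ij}^4\chi_j^2 .
\]
By \eqref{eq:Lw} and the symmetry in $i,j$, the second term can be replaced by
\[
\sum_j\Bigl[-\tfrac12\tK_{ij}^2\chi_i\chi_j^2+\tfrac12K_{ij}^4\chi_i^3\chi_j^2-K_{ij}^4Q_{ijj}\Bigr].
\]
The terms in $\chi_i^3\chi_j^2$ cancel. Next,
\[
\tfrac12\bigl(s_is_j^2-\chi_i\chi_j^2\bigr)=\chi_i\chi_j^2\Bigl[\tfrac12r_i+\bigl(r_j+\tfrac12r_j^2\bigr)+r_i\bigl(r_j+\tfrac12r_j^2\bigr)\Bigr].
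\]
Multiply by $\tK_{ij}^2$ and sum. The first part gives $\frac12\chi_ir_i(1+v_i)$, and the third is within the allowed error. In the second part exchange $i$ and $j$. By \eqref{eq:gv}, it combines with the last term of \eqref{eq:drift} into $\chi_i(r_i+\frac12r_i^2)(g_i-1)$. The contribution of vertex $i$ is therefore
\begin{equation}\label{eq:lowres}
\chi_i\Bigl[r_i\bigl(g_i+\tfrac12v_i\bigr)-\tfrac12r_i^2-\tfrac18v_i^2\Bigr]-\sum_jK_{ij}^4Q_{ijj}
=\cQ_i-\tfrac12\chi_i\bigl(r_i-g_i-\tfrac12v_i\bigr)^2 .
\end{equation}
This is the residual \eqref{eq:res} of the upper bound, minus a square.

For $t<t_1$ we add $\sum_i\Theta_i$ to the potential. By \eqref{eq:lowres} and Lemmas \ref{lem:star} and \ref{lem:feed}, the drift per vertex is $O_*(z^{-3/2})$. By (G2) and \eqref{eq:e1}, the initial value per vertex is $P_*+e_1/z$ up to a negligible term.

At $t_1$ we drop the $\Theta_i$. The expected cost per vertex is $\prec\eps^2\ell^3=z^{-1-\delta}$.

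On $[t_1,t_*]$ all $r_i$ vanish and \eqref{eq:lowres} is $\prec\chi_i\eps^2$. Since $\E\chi_i\prec\ell$, this interval costs $\prec z^{-1+2\delta}\int_{t_1}^1\ell^{-1}dt\prec z^{-1-\delta}$.

At $t_*$ the terms $\psi$ and $\sum_jw^{K_{ij}}$ are $\prec\ell_*^2\chi_i$, with expectation $\prec\ell_*^3$. What remains of $\cU$ is the energy of $M(t_*)$. Thus
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}e_N(z)\ge P_*+\frac{e_1}z-\Op\bigl(z^{-1-\delta}+z^{-3/2+C\delta}\bigr).
\end{equation}
For $\delta$ small, \eqref{eq:upper} and \eqref{eq:lower} give the expansion with $c=\delta/2$. The bounds on $B$ are proved in Appendix \ref{app:B}. This completes the proof of the Theorem.

\section{Summary and Conclusions}
\label{sec:end}

We have shown that the first term of the large connectivity expansion survives at $T=0$ on Erd\H os--R\'enyi and random regular graphs, as conjectured by Parisi and Tria. Within our class of couplings it depends on their law only through the fourth moment. It is therefore the same for the $\pm J$ spin glass and for Max-Cut. Since $B>0$, the order $1/z$ is really present: the maximum cut per vertex of the regular graph exceeds that of the Erd\H os--R\'enyi graph by $B/(2\sqrt z)$ to leading order.

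Marginal stability is what makes the coefficient finite. It supplies the factor $(\ell_s/\ell_t)^2$ in Lemma \ref{lem:scal}(c), so that the integral for $A$ converges like $\int d\ell$. The expansion loses its small parameter at $\ell\sim z^{-1/2}$, where a site has only a few undecided neighbours. Those scales carry an energy of order $z^{-3/2}$. We expect this to be the order of the next term, and \eqref{eq:upper} is consistent with it, but we have not proved the matching lower bound.

We have not evaluated $A$ and $B$ numerically, and we have not determined the sign of $A$. The proof uses the absence of short loops and the interpolation bound for random graphs, so it does not cover the hypercubic lattice.

\appendix

\section{The scaling bounds}
\label{app:scal}

We prove Lemma \ref{lem:scal}.

\emph{Upper bound on $\gamma$.} Along $X$ we have $dm=\chi\,dW$, and $\chi$ has drift $-\gamma\chi^2$. By (P1), $m(s,X_s)^2\to1$ as $s\to1$. Hence
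\[
\chi(t,x)\ge\E_{t,x}\int_t^1\gamma\chi^2ds\ge\gamma(t)(1-m^2),\qquad\E\chi(t,X_t)\ge\Delta(t).
\]
The first inequality says that $(1-m^2)e^{2\gamma\Phi}$ is nonincreasing in $|x|$. By (P3) the same is true of $p\sqrt{1-m^2}$.

We now argue as in \cite[Proposition 2.3]{Chen}. Chebyshev's association inequality for the measure $dm/\sqrt{1-m^2}$ gives
\[
1=\int_{-1}^1p\chi\,dm\ge\gamma\int_{-1}^1p\,(1-m^2)\,dm\ge\frac\gamma2\int_{-1}^1p\,dm=\frac\gamma2\,\E\chi\ge\frac{\gamma\Delta}2 .
\]
Since $\gamma=-\Delta'$, integration gives $\Delta\le2\ell$. Then $\gamma\ell^2\le\Delta$ gives $\gamma\le2/\ell$.

\emph{Proof of (b).} After time $t$ the drift moves $X$ by at most $2\ell$, and $m(s,x)\to\operatorname{sign}x$ as $s\to1$. With $\mathsf T$ the standard Gaussian tail function,
\[
2\mathsf T(y+2)\le1-m(t,x)\le2\mathsf T(y-2).
\]
Rescale the cylinder $[t,t+\ell^2/2]\times[x-\ell,x+\ell]$ to unit size. There $m$ is a bounded solution of Burgers' equation with a bounded coefficient depending only on time. Interior parabolic estimates bound all its space derivatives uniformly.

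The same estimates for the linear equation $\cL(1-m)=0$ bound the derivatives of $1-m$ by its supremum on the cylinder. This gives the upper bounds for $x\ge0$, and by symmetry for all $x$. The lower bound on $\chi$ follows from (P2), because $5\ell\chi(t,x)\ge m(t,x+5\ell)-m(t,x)$ for $x\ge0$.

\emph{The fraction of undecided spins.} By (P3), $p(x')\le e^{2|x'|/\ell}p(x)$ for $|x|\le|x'|$. Therefore $\E G_\lambda(X_t/\ell)\le Ce^{3\lambda}\,\mathbb P(|X_t|\le\ell)$. Comparing with $\E(1-m^2)=\ell^2$ by means of (b), we get
\begin{equation}\label{eq:occ}
\mathbb P(|X_t|\le\ell)\ge c\ell^2,\qquad\E G_\lambda(X_t/\ell)\le Ce^{3\lambda}\ell^2 .
\end{equation}

In particular $\E\chi(t,X_t)\to0$ as $t\to1$, and so $\E\chi=\Delta$. From $1=\E\chi^2\le C\Delta/\ell$ we get $\Delta\ge c\ell$. For $t$ near $1$ choose $t'<t$ with $\ell_{t'}=3\ell_t/c$. Then $\gamma(t)\ell_{t'}^2\ge\Delta(t')-\Delta(t)\ge\ell_t$. This completes (a).

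\emph{Proof of (c).} Let $u(t,x)=\E_{t,x}G_\lambda(X_s/\ell_s)$. It is even, and it is nonincreasing in $|x|$ by monotone coupling of $|X|$. We claim that
\begin{equation}\label{eq:u0}
u(t,0)\le Ce^{3\lambda}(\ell_s/\ell_t)^2 .
\end{equation}
This is trivial if $\ell_s\ge\ell_t/4$. Otherwise, for $t\ge1/2$, put $t'=t-\ell_t^2$. The parabolic Harnack inequality gives $u(t,0)\le Cu(t',x)$ for $|x|\le\ell_{t'}$. Integrate against $\mu_{t'}$ and use both parts of \eqref{eq:occ}. For $t<1/2$ use $u(t,0)\le u(1/2,0)$.

For the tail put $\upsilon=(x-\lambda\ell_s)/\ell_t$. The function $\ell_t^{-2}\upsilon e^{-\upsilon^2/2}$ solves the backward heat equation and decreases in $x$ for $\upsilon\ge1$. The drift $\gamma m$ is nonnegative there, so this function is a supersolution. Multiplied by $Ce^{3\lambda}\ell_s^2$, it dominates $u$ at $t=s$, and also at $\upsilon=1$ by \eqref{eq:u0}. The maximum principle gives
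\[
u(t,x)\le Ce^{3\lambda}(\ell_s/\ell_t)^2G_{\lambda+1}(x/\ell_t).
\]
The bounds on derivatives follow from local parabolic estimates on the cylinders used in (b). If a cylinder reaches time $s$, we use the version with smooth final data.

\section{The sign of $B$}
\label{app:B}

By \eqref{eq:marg} and \eqref{eq:Q},
\[
B=-\tfrac12\int_0^1\E\bigl[\chi\,\bar b\,(1+\bar b)\bigr](t,X_t)\,dt\le\tfrac18\int_0^1\Delta=\tfrac18P_* .
\]
Equations \eqref{eq:Lam} and \eqref{eq:psi} give
\[
1+\bar b=-\tfrac12\chi\,\partial_m^2\cR\chi,\qquad\bar b=\tfrac12\chi\,\partial_m^2\cR\bigl[\chi-\gamma(1-m^2)\bigr].
\]

Lopatto \cite[Proposition 3.1]{Lop} proved that $\chi+\gamma m^2$ is concave in $m$, for every order parameter at positive temperature. The property passes to $T=0$ by the approximation in \cite[Lemma 3.4]{Chen}. So the arguments of $\cR$ in both formulas are concave in $m$. A one-dimensional diffusion without drift preserves concavity \cite{Hob}. Hence $-1\le\bar b\le0$ and $B\ge0$.

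If $B=0$, continuity forces $\bar b\equiv-1$ or $\bar b\equiv0$. Then one of the two functions $\cR[\,\cdot\,]$ is affine in $m$. It vanishes at $m=\pm1$, so it vanishes identically. This is impossible for $\cR\chi$. For the other it would give $\chi=\gamma(1-m^2)$, by Lemma \ref{lem:scal}(a). Taking expectations gives $\int_t^1\gamma=(1-t)\gamma(t)$, which contradicts (P1).

\section{Gaussian waves and preparation of the graph}
\label{app:graph}

\emph{Proof of Lemma \ref{lem:wave}.} Let $\bm e_i^n$, for $0\le n\le n_0$, be orthonormal vectors. Put $c_{ij}=(1-a_{ij}^2)^{1/2}$ and $c_i=(1-\sum_ja_{ij}^2)^{1/2}$. Define $\bm\phi^0_{i\to j}=\bm e_i^0$ and
\[
\bm\phi^n_{i\to j}=c_{ij}^{-1}\Bigl(c_i\bm e_i^n+\sum_{k\ne j}a_{ik}\bm\phi^{n-1}_{k\to i}\Bigr),\qquad
\bm\phi_i^n=c_i\bm e_i^n+\sum_ka_{ik}\bm\phi^{n-1}_{k\to i}.
\]
The vector $\bm\phi^n_{i\to j}$ is a combination of the $\bm e_v^{\,n-{\rm dist}(i,v)}$ with $v$ on the side of $i$ away from $j$. By the girth assumption, the summands in each definition are orthogonal. So all these vectors have unit length, and for a fixed subscript they are orthogonal for different $n$.

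Let $\Omega$ be the Gram matrix of the unit vectors $n_0^{-1/2}\sum_{n=1}^{n_0}\bm\phi_i^n$. The decomposition
\[
\bm\phi_i^n=c_{ij}\bm\phi^n_{i\to j}+a_{ij}\bm\phi^{n-1}_{j\to i}
\]
gives $\Omega_{ij}=(1-1/n_0)(a_{ij}c_{ji}+a_{ji}c_{ij})$.

For $\Omega_{jk}$, decompose $\bm\phi_j^n$ and $\bm\phi_k^n$ along their edges to $i$. The only nonzero products are
\[
\bm\phi^n_{j\to i}\cdot\bm\phi^{n+1}_{i\to k}=\frac{a_{ij}}{c_{ik}},\qquad
\bm\phi^n_{k\to i}\cdot\bm\phi^{n+1}_{i\to j}=\frac{a_{ik}}{c_{ij}},\qquad
\bm\phi^n_{i\to j}\cdot\bm\phi^n_{i\to k}=1+O(a_*^2).
\]
They give the three terms in the statement.

\emph{Proof of (G1)--(G3).} Delete the edges with $|J|>L$, the edges at vertices of degree larger than $2z$, and the edges on cycles of length at most $2n_0+5$. The last group has $o(N)$ edges. By the law of large numbers for local statistics, the sum of $1+K_{ij}^4$ over the deleted edges is $N$ times a negligible quantity. The same law gives (G2).

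For (G3) it suffices to bound
\[
\sum_{i,j}K_{ij}^2u_i'u_j-N(\av u')(\av u)
\]
for $u,u'\in\{\pm1\}^N$, with only the edges $|J|>L$ deleted. Its mean is $N$ times a negligible quantity, plus $O(1)$. Each edge changes it by $O(L^2/z)$. A deviation of $NL^3/\sqrt z$ therefore has probability at most $2e^{-cNL^2}$. This follows from Bernstein's inequality for the Erd\H os--R\'enyi graph, and from Azuma's inequality for the configuration model. A union bound over the $4^N$ pairs $(u,u')$ proves (G3). For fixed $z$ the configuration model is simple with probability bounded away from zero, so the result holds for the uniform regular graph.

\end{document}
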